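# The gap of the Split-Path formulation on uncapacitated networks with loop-free multipath routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Addis, Carello, De Bettin and Gao ask for the fewest Virtual Network Functions (VNFs) such that every demand can visit one on a simple path. We determine how weak their Split-Path relaxation can be on uncapacitated directed networks with two kinds of redundancy around a hub. Traffic toward the hub has $p\ge3$ loop-free next hops until it reaches a neighbour of the hub. The hub has $\ell\ge3$ arbitrary disjoint paths to each destination.

For fixed $\ell$, the worst integrality gap on $n$ nodes is $\max\{1,n/p^{\ell-1}\}$, up to a polylogarithmic factor. The lower bound comes from networks without articulation points. The upper bound shows that their building block has almost the smallest possible size. In particular, one VNF suffices whenever $n\le (p/(32\ell^2\ln p))^{\ell-1}$. Unless $\mathcal P=\mathcal{NP}$, no bound computable in polynomial time improves the worst-case gap on this class by a factor $n^\varepsilon$.

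## 1 Introduction

An operator who runs network services as software would like to concentrate them in few places, ideally in one data centre. If routes may not repeat a node, concentration can fail even when bandwidth is unlimited: every way into the data centre may meet every way out.

Addis, Carello, De Bettin and Gao [1] study this problem under the name VNFP-SP. They show that one VNF suffices on uncapacitated rings and full meshes, and they derive a lower bound from articulation points. They also prove that the relaxation of their Split-Path (SP) formulation dominates that of a placement and routing formulation.

We ask how far these bounds can be from the optimum on networks with plenty of alternative routes, and whether another formulation could do better.

We work with uncapacitated directed networks that have a *hub*. Traffic toward the hub can use an acyclic subnetwork in which each node either is adjacent to the hub or has $p$ next hops. Forwarding to strictly closer nodes, for example, gives an acyclic subnetwork. From the hub to each destination we assume only $\ell$ disjoint paths. They may be long, and they may cross the acyclic subnetwork any number of times, in any order. The network as a whole need not be acyclic or planar.

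Put
$$M=\left(\frac{p}{32\,\ell^2\ln p}\right)^{\ell-1}.$$
For this class, with $p,\ell\ge3$, we prove the following.

- There are instances with at most $n$ nodes and no articulation point that need $\lfloor (n-2)/(2p^{\ell-1})\rfloor$ VNFs, while the SP relaxation has value 1.
- Every instance with $n$ nodes and demand set $D$ can be served by at most $2+(n/M)\ln|D|$ VNFs. A single VNF suffices if $n\le M$.
- Fix $\ell$ and rationals $\gamma\ge0$, $\varepsilon>0$ with $\gamma+\varepsilon<1$. On instances with $p^{\ell-1}\ge n^\gamma$, SP is within a factor $O(n^{1-\gamma}\log^\ell n)$ of the optimum. Approximating the optimum within $n^{1-\gamma-\varepsilon}$ is $\mathcal{NP}$-hard.

The second statement is the main step. It shows that each additional path from the hub divides the worst-case gap by about $p$.

Section 2 reviews earlier work. Section 3 gives the construction and proves that its size is almost optimal. Section 4 treats complexity, Section 5 draws the consequences for SP, and Section 6 concludes.

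## 2 Related work

Earlier results fall into two groups: those on routing through network functions, and those on disjoint paths in digraphs.

In the first group, Amiri et al. [2] and Trimponias et al. [12] show that routing through one prescribed node is $\mathcal{NP}$-hard in directed networks. Both reduce from the two disjoint paths problem of Fortune, Hopcroft and Wyllie [6], as we do. Set covering reductions for VNF placement appear in [1] and [9]. Rost and Schmid [8] prove large gaps for the flow formulation of virtual network embedding, using requests that contain cycles. Here each request is a path with one function.

In the second group, the closest result is Thomassen's construction of digraphs of arbitrarily high strong connectivity that are not 2-linked [11]. In view of it, we do not regard a large gap at constant connectivity as new. Thomassen also showed that obstacles to two disjoint paths in acyclic digraphs are essentially planar [10], and our building block is an obstacle of that kind.

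Positive results assume large minimum degree [7], a split structure [3] or bounded independence number [13], or they allow nodes to be used twice [4]. Under our hypotheses, the only earlier guarantee we know is elementary. One of $p$ disjoint paths to the hub has at most $n/p$ inner nodes, and this gives a solution up to $n\approx p\ell$. We replace $p\ell$ by $p^{\ell-1}$, up to logarithmic factors for fixed $\ell$, and this exponent is exact.

Our proof borrows two standard ideas: separating paths by a random 2-colouring, in the manner of Erdős [5], and advancing tokens in topological order, as in [6]. A colouring alone would be enough if both directions had many loop-free next hops. It is not enough here, because a long path from the hub is almost never monochromatic.

## 3 Problem description and properties

The network is a digraph $G(N,A)$ with $n=|N|$. Each demand $k$ in the nonempty set $D$ has an origin $o_k$ and a destination $t_k\ne o_k$. A VNF may be installed on any node. Every demand must follow a simple path that contains a node with a VNF. We write $\mathrm{OPT}$ for the least number of VNFs.

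All instances are *uncapacitated*: the arc capacity $u$ and the VNF capacity $q$ are at least the total demand.

**Definition 3.1.** Let $p,\ell\ge2$. An instance is *$(p,\ell)$-redundant* if it has a node $h$, the hub, with the following properties.

- **(R1)** Some acyclic subgraph $H$ contains $h$ and all origins. Every node of $H$ other than $h$ has, in $H$, either an arc to $h$ or at least $p$ successors.
- **(R2)** For every destination $t_k\ne h$, there are $\ell$ internally disjoint paths from $h$ to $t_k$ in $G$.

### 3.1 An obstacle without articulation points

**Definition 3.2.** A *screen* is built from the complete $p$-ary tree of depth $\ell-1$, drawn in the plane, with arcs directed away from its root $o$. The nodes of each level $0,\dots,\ell-1$ are joined into a directed path from left to right. A further node $t$ receives an arc from the rightmost node of each level.

A screen has at most $2p^{\ell-1}$ nodes.

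**Property 3.1.** In a screen, let $R$ be a path from a node of level $i$ to a leaf. Let $Q$ be a path disjoint from $R$ that starts at the leftmost node of some level $j\ge i$. Then $Q$ does not reach $t$.

*Proof.* For $e\ge i$, let $r_e$ be the leftmost node of $R$ on level $e$. We show that every node of $Q$ on level $e$ is strictly left of $r_e$.

This holds for the first node of $Q$. A step along a level preserves it, since $Q$ cannot enter $r_e$. A tree arc preserves it too, since $r_{e+1}$ is a child of $r_e$ or of a node further right. Hence $Q$ contains the rightmost node of no level. ■

**Theorem 3.1.** For all $p,\ell\ge2$ and $g\ge1$, there is a $(p,\ell)$-redundant instance with at most $2+2gp^{\ell-1}$ nodes and $\mathrm{OPT}=g$. Its network stays strongly connected when any one node is deleted.

*Proof.* Take $g$ disjoint screens, each with one demand $(o,t)$. Add two nodes $h,h'$ joined in both directions. Each of $h,h'$ has:

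- an arc to the leftmost node of every level of every screen;
- an arc from every leaf and from every destination.

The tree arcs, together with the arcs entering $h$, give (R1). The $\ell$ levels of a screen give (R2).

Suppose that a simple $o$–$t$ path leaves its screen. Then it meets $\{h,h'\}$. Let $R$ be its part before the first such meeting, and $Q$ its part after the last one. These contradict Property 3.1 with $i=0$. Thus every screen needs its own VNF. One VNF at each origin is enough, so $\mathrm{OPT}=g$.

Now delete any node. Every remaining tree node can still descend to a leaf, because $p\ge2$. So every remaining node reaches $\{h,h'\}$.

In the other direction, a root has arcs from both $h$ and $h'$. Any other tree node can be reached along its own level or along its parent's level. A destination can be reached along any level. In each case one route survives. Since $h$ and $h'$ are joined both ways, the remaining network is strongly connected. ■

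### 3.2 Every obstacle is large

A screen confines its demand to about $p^{\ell-1}$ nodes. We now show that no construction confines a demand to fewer than $M$ nodes.

**Property 3.2.** Consider a $(p,\ell)$-redundant instance and a demand $(o,t)$ with $h\notin\{o,t\}$. Let $W$ be a set of nodes reachable from $o$ in $H$, with
$$o\in W,\qquad h,t\notin W,\qquad |W|<M.$$
Then some node outside $W\cup\{t\}$ is reachable from $o$ in $H$ and lies on a simple $o$–$t$ path. Given $H$, the node and the path can be found in expected polynomial time.

The proof builds the first part of the route backward, toward $o$. Along the way it keeps a list of nodes that the second part can reach. The list is refilled by detours through a reserved set of nodes. It can run out only if the first part uses every node on it, and random choices make this unlikely.

*Proof.* Put $m=\ell-1$ and $L=\ell^2\ln p$. Since $M>|W|\ge1$, we have $p>32L$. It follows that $p>800$ and $\ell\ln p>13$. Also, $|W|<p^m$.

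By (R2), there are internally disjoint $h$–$t$ paths $Q_1,\dots,Q_m$ that avoid $o$. Number the nodes of each path consecutively, giving $h$ index 0. For $v\in W$, define $\operatorname{pos}(v)\in\mathbb Z^m$ as follows: coordinate $c$ is the index of $v$ on $Q_c$, or 0 if $v\notin Q_c$. Maxima and inequalities between vectors are coordinatewise.

Successors are always taken in $H$. Call $v\in W$ *final* if it has a successor outside $W\cup\{t\}$. By (R1) and acyclicity, a non-final node of $W$ has at least $p-1$ successors in $W\setminus\{o\}$. Fix an order of $W$ in which each node comes after its successors.

**Step 1: reserving nodes.** Put each node of $W\setminus\{o\}$ in a set $B$ independently with probability $1/2$. Following the fixed order, define
$$\operatorname{low}(v)=\max\{\operatorname{val}(w): w\in B\text{ is a successor of }v\},$$
$$\operatorname{val}(v)=\max\{\operatorname{pos}(v),\operatorname{low}(v)\}.$$
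An empty maximum is the zero vector. Induction gives the following fact.

> **(∗)** If $a\in W$ and $\operatorname{low}_c(a)>0$, there is a path from $a$ to the node of $Q_c$ with index $\operatorname{low}_c(a)$. It has at least one arc, and all its nodes after $a$ lie in $B$.

Call a successor $w$ of $v$ *admissible* if $w\in W\setminus B$ and $\operatorname{val}(w)\le\operatorname{low}(v)$. We claim that, with probability at least $1-2/p$, every non-final node has at least $p/8$ admissible successors.

By Hoeffding's inequality, a given non-final node has fewer than $(p-1)/4$ successors in $W\setminus B$ with probability at most $e^{-(p-1)/8}\le e^{-3L}$. Summed over $W$, this is at most $1/p$.

Next put $b=\lceil2\ell\log_2p\rceil\le3\ell\ln p$. Fix $v\in W$, a coordinate $c$, and a value $z\in\{\operatorname{pos}_c(w):w\in W\}$. Consider the event that $v$ has at least $b$ successors $w\in W$ with $\operatorname{val}_c(w)>z$, and that no such successor lies in $B$.

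Reveal $B$ in the fixed order. Then $\operatorname{val}(w)$ is known before we learn whether $w\in B$. So the event has probability at most $2^{-b}$. Summed over $v$, $c$ and $z$, this gives at most
$$m|W|^2p^{-2\ell}\le m/p^2\le1/p.$$

Suppose that none of these bad events occurs. Take $z=\operatorname{low}_c(v)$, which is one of the allowed values because $\operatorname{pos}(o)=0$. No successor of $v$ in $B$ has $\operatorname{val}_c>z$. Hence fewer than $b$ successors in $W$ have $\operatorname{val}_c>z$. The number of admissible successors of a non-final node is therefore at least
$$\frac{p-1}4-mb\ \ge\ \frac{p-1}4-\frac{3p}{32}\ \ge\ \frac p8.$$
This proves the claim. Fix such a set $B$.

**Step 2: building paths and lists.** Set $\operatorname{low}(h)=0$ and $\operatorname{low}(t)=(\infty,\dots,\infty)$.

We process the nodes $v\in W\setminus B$ in the fixed order. For each one, we first construct a path $R(v)$ and a set $F(v)$. Only afterwards do we *mark* $v$, independently, with probability $\eta=16L/p$. The process *aborts* in either of two cases:

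1. a non-final node has no marked admissible successor;
2. a node $v$ is marked and $F(v)=\emptyset$.

Call a node $x$ of $G$ *unsafe for $v$* if $x\in R(v)$, or if $x\in W\setminus B$ and $\operatorname{low}(x)\ge\operatorname{val}(v)$. All other nodes are *safe for $v$*. We maintain two invariants.

- **(I1)** $R(v)$ is a path of $H$, inside $W\setminus B$, from $v$ to a final node. Each $x\in R(v)$ has $\operatorname{val}(x)\le\operatorname{val}(v)$.
- **(I2)** Each $a\in F(v)$ belongs to $W\cup\{t\}$, lies on some $Q_c$, is outside $R(v)$, and has $\operatorname{low}(a)\ge\operatorname{val}(v)$. Moreover, there is a walk from $h$ to $a$ whose nodes, except possibly the last, are safe for $v$.

If $v$ is final, let $R(v)$ consist of $v$ alone and *refill from $a=h$*, as described below.

Otherwise, choose a marked admissible successor $w$, and let $R(v)$ be $v$ followed by $R(w)$. We have
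$$\operatorname{val}(w)\le\operatorname{low}(v)\le\operatorname{val}(v),$$
so (I1) holds. The first inequality shows that $v$ is unsafe for $w$. Together with the second, it shows that every node safe for $w$ is safe for $v$. There are two cases.

- If every $a\in F(w)\setminus\{v\}$ satisfies $\operatorname{low}(a)\ge\operatorname{val}(v)$, put $F(v)=F(w)\setminus\{v\}$. Then (I2) holds.
- Otherwise, choose $a\in F(w)\setminus\{v\}$ that violates this inequality, and refill from $a$.

Whenever we refill from $a$, there is a walk from $h$ to $a$ all of whose nodes, including $a$, are safe for $v$. Furthermore,
$$\operatorname{low}(a)\ge\operatorname{val}(x)\qquad\text{for all }x\in R(v)\setminus\{v\}. \tag{1}$$

To refill, do the following for each $c$. Let $y_c$ be the node of $Q_c$ with index $\operatorname{low}_c(a)$. If this index is 0, then $y_c=h$. Otherwise (∗) extends the walk from $a$ to $y_c$ through nodes of $B$, which are safe. In both cases $y_c$ is reached from $h$ through safe nodes.

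Let $f_c$ be the first node after $y_c$ on $Q_c$ that is unsafe for $v$ or equals $t$. Put
$$F(v)=\{f_1,\dots,f_m\}\setminus\{v\}.$$
By (1), no node of $R(v)\setminus\{v\}$ comes after $y_c$ on $Q_c$. So a member of $F(v)$ is either $t$, or a node $f\in W\setminus B$ outside $R(v)$ with $\operatorname{low}(f)\ge\operatorname{val}(v)$. This gives (I2).

**Step 3: the probability of aborting.** An abort of the first kind has probability at most
$$|W|e^{-\eta p/8}=|W|e^{-2L}\le1/p.$$

Suppose that an abort of the second kind occurs at $v$. Let $v_0$ be the first node of $R(v)$ at which a refill was made. It exists, since the last node of $R(v)$ is final. Let $f_1,\dots,f_m$ be the nodes found in that refill.

Between $v_0$ and $v$, the list loses only nodes that are added to the path. As $F(v)$ is empty, all the $f_c$ lie on $R(v)$ between $v$ and $v_0$, inclusive. They are therefore all marked. They are distinct, being inner nodes of different paths $Q_c$. None of their marks had been drawn when the refill was made.

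Conditional on the history up to a given refill, this has probability at most $\eta^m$. There are at most $|W|$ refills. So an abort of the second kind has probability at most
$$|W|\eta^m<M\eta^m=2^{-m}\le\tfrac12.$$
Steps 1 and 2 thus both succeed with probability at least $1/2-3/p>1/3$. Each attempt takes polynomial time.

**Step 4: completing the route.** Assume success, and put $R=R(o)$. Since $o$ lies on no $Q_c$, nothing is removed from the list when $o$ is processed. So $F(o)$ contains a node $a$. By (I2), $a$ is reachable from $h$ in $G-R$.

We claim that $t$ is too. If $a\ne t$, let $y$ be the node of $Q_1$ with index $\operatorname{low}_1(a)$. Either $y=h$, or (∗) leads from $a$ to $y$ in $G-R$. Since $\operatorname{low}(a)\ge\operatorname{val}(o)$, (I1) shows that no node of $R$ comes after $y$ on $Q_1$. We can therefore follow $Q_1$ from $y$ to $t$.

The last node of $R$ has a successor $v^*\notin W\cup\{t\}$. By (R1), $H$ contains a path from $v^*$ to $h$. This path avoids $R$, because $H$ is acyclic. Hence $G-R$ contains a walk from $v^*$ to $t$, and so a simple path. Appending that path to $R$ gives a simple $o$–$t$ path through $v^*$. ■

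**Theorem 3.2.** Every uncapacitated $(p,\ell)$-redundant instance satisfies
$$\mathrm{OPT}\le2+\frac nM\ln|D|.$$
If $n\le M$, one VNF at the hub serves all demands. Given $H$, such solutions can be found in expected polynomial time.

*Proof.* Install a VNF at $h$. It serves all demands with an endpoint at $h$.

For any other demand $k$, start with $W_k=\{o_k\}$. Add nodes supplied by Property 3.2 until the supplied node is $h$, or until $|W_k|\ge M$. In the first case the hub serves the demand. In the second case, every node of $W_k$ lies on a known simple $o_k$–$t_k$ path. The second case cannot occur if $n\le M$, because $h\notin W_k$.

As long as demands remain unserved, some node belongs to $W_k$ for at least a fraction $M/n$ of them. Install a VNF there and repeat. After $j$ rounds, at most $|D|e^{-jM/n}$ demands remain. So at most $1+(n/M)\ln|D|$ rounds are needed. ■

**Remark 3.1.** Polylogarithmic redundancy is already enough for one VNF. If $\ell=1+\lceil\log_2n\rceil$ and $p\ge64\ell^2\ln p$, then $M\ge2^{\ell-1}\ge n$. This holds for some $p=O(\log^2n\,\log\log n)$.

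## 4 Problem complexity

We next show that no polynomial method removes the loss caused by screens. We use the following problem, which is $\mathcal{NP}$-complete [6].

**Definition 4.1.** Given a digraph $J$ and distinct nodes $a_1,b_1,a_2,b_2$, the *Two Disjoint Paths* problem asks whether $J$ has node-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$.

We may assume that $b_2$ is reachable from $a_2$.

**Theorem 4.1.** Fix $\ell\ge3$ and rationals $\gamma\ge0$, $\varepsilon>0$ with $\gamma+\varepsilon<1$. Consider uncapacitated $(p,\ell)$-redundant instances with $p\ge3$ and $p^{\ell-1}\ge n^\gamma$. It is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}>n^{1-\gamma-\varepsilon}$, even when $h$ and $H$ are given.

*Proof.* Let $J$ have $\nu$ nodes, and put $m=\ell-1$. Take the instance of Theorem 3.1 and delete $h'$. Modify each screen as follows:

- add copies $J^1,\dots,J^m$ of $J$;
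- add the arcs $(o,a_1^1)$ and $(b_1^m,h)$, and the arcs $(b_1^j,a_1^{j+1})$ for $j<m$;
- for $1\le j\le m$, delete the arc from $h$ to the leftmost node of level $j$. Add instead the arc $(h,a_2^j)$ and an arc from $b_2^j$ to that node.

The instance is still $(p,\ell)$-redundant. The routes toward $h$ are unchanged, and the path along level $j$ now passes through $J^j$ first.

Suppose that $J$ has the two paths. Each demand can follow the first path through all its copies and reach $h$. It then follows the second path through $J^1$ and continues along level 1. Thus $\mathrm{OPT}=1$.

Suppose that $J$ does not have them, and that a simple $o$–$t$ path contains $h$. Let $R$ and $Q$ be its parts before and after $h$. Let $i$ be the first positive level that $R$ visits, with $i=m+1$ if there is none.

For each $1\le j<i$, the path $R$ crosses $J^j$ from $a_1^j$ to $b_1^j$. So $Q$ can enter $J^j$ only at $a_2^j$, and it cannot reach $b_2^j$. It cannot use $o$ either. To reach $t$, it must therefore enter the screen at the leftmost node of a level $j\ge i$. This is impossible if $i=m+1$, and otherwise it contradicts Property 3.1.

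Hence every demand is confined to its own modified screen, and $\mathrm{OPT}=g$.

It remains to choose the parameters. Take
$$Z=\nu^{\lceil4/\varepsilon\rceil},\qquad p=\lceil Z^{\gamma/m}\rceil+2,\qquad g=\left\lfloor\frac{Z-1}{2p^m+m\nu}\right\rfloor .$$
The reduction is polynomial, $n\le Z$, and $p^m\ge n^\gamma$. Finally, $g=\Omega(Z^{1-\gamma-\varepsilon/4})$, which exceeds $n^{1-\gamma-\varepsilon}$ for large $\nu$. ■

## 5 Mathematical formulation

We recall the SP formulation of [1]. Variable $y_i$ opens a VNF at node $i$, and $z_i^k$ assigns demand $k$ to it. The flows $x^{k1}$ and $x^{k2}$ describe the route before and after the VNF. We write $\delta^+(i)$ and $\delta^-(i)$ for the arcs leaving and entering $i$.

The relaxation minimizes $\sum_i y_i$ over variables in $[0,1]$. For all $k\in D$ and $i\in N$, it requires
$$\sum_{j\in N}z_j^k=1,\qquad z_i^k\le y_i, \tag{2}$$
$$x^{k1}(\delta^+(i))-x^{k1}(\delta^-(i))=\mathbf 1_{i=o_k}-z_i^k, \tag{3}$$
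$$x^{k2}(\delta^+(i))-x^{k2}(\delta^-(i))=z_i^k-\mathbf 1_{i=t_k}, \tag{4}$$
$$(x^{k1}+x^{k2})(\delta^+(i))\le1,\qquad (x^{k1}+x^{k2})(\delta^-(i))\le1. \tag{5}$$
On uncapacitated instances, these constraints imply the capacity constraints and the valid inequalities of [1, Section 5.2]. Let $\mathrm{LP}$ denote the optimal value.

### 5.1 Worst-case gap of the relaxation

**Property 5.1.** Every uncapacitated $(p,\ell)$-redundant instance with $p,\ell\ge3$ has $\mathrm{LP}=1$.

*Proof.* Constraints (2) give $\mathrm{LP}\ge1$. For the converse, open $h$ alone and assign every demand to it. A demand with an endpoint at $h$ uses any simple path.

Consider another demand $(o,t)$. If $(o,h)$ is an arc, send the first flow along it. Otherwise, no single node separates $o$ from $h$ in $H-t$, because $p\ge3$. Menger's theorem gives two internally disjoint $o$–$h$ paths that avoid $t$, and we send half of the first flow along each.

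Since $\ell\ge3$, two of the paths in (R2) avoid $o$. Send half of the second flow along each.

Constraints (3) and (4) hold. Each of $o,h,t$ has inflow and outflow at most 1. Every other node carries at most $1/2$ of each flow. So (5) holds as well. ■

**Theorem 5.1.** Let $p,\ell\ge3$ and $n\ge2$. Let $\Gamma$ be the largest value of $\mathrm{OPT}/\mathrm{LP}$ over uncapacitated $(p,\ell)$-redundant instances with at most $n$ nodes. Then
$$\left\lfloor\frac{n-2}{2p^{\ell-1}}\right\rfloor\ \le\ \Gamma\ \le\ 2+2\,(32\ell^2\ln p)^{\ell-1}\,\frac{n\ln n}{p^{\ell-1}}.$$
The lower bound holds already on networks without articulation points. Moreover, $\Gamma=1$ if $n\le M$, and $\Gamma\ge2$ if $n\ge4p^{\ell-1}+2$.

*Proof.* By Property 5.1, the ratio equals $\mathrm{OPT}$. The lower bounds follow from Theorem 3.1. For the upper bounds, merge demands with equal endpoints, so that $|D|\le n^2$, and apply Theorem 3.2. ■

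**Remark 5.1.** Consider the instances of Theorem 4.1. Replacing $p$ by $\min\{p,n+1\}$, Theorem 5.1 bounds the gap of SP on them by $O(n^{1-\gamma}\log^\ell n)$.

Now suppose that some lower bound were always within a factor $n^{1-\gamma-\varepsilon}$ of $\mathrm{OPT}$. It would be at most 1 in the first case of Theorem 4.1, and greater than 1 in the second. Unless $\mathcal P=\mathcal{NP}$, such a bound cannot be computed in polynomial time. This covers every formulation that can be built and solved in polynomial time, together with any polynomial preprocessing.

## 6 Conclusions

On uncapacitated networks with $p\ge3$ loop-free next hops toward a hub and a fixed number $\ell\ge3$ of disjoint paths back, the worst gap of SP is $\max\{1,n/p^{\ell-1}\}$ up to a polylogarithmic factor. Neither articulation points nor the valid inequalities of [1] detect the obstacle responsible for it. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time bound does better in the worst case by a factor $n^\varepsilon$.

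Two questions remain open. First, we have not determined the logarithmic factors. Second, the proof of Property 3.2 depends on the acyclicity of $H$. We do not know whether polylogarithmic strong connectivity alone guarantees that one VNF suffices.
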